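# Doubly Exponential Convergence of Decoupled Approximations for Forward-Backward SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cvitanić and Zhang proved that certain one-dimensional coupled FBSDEs can be solved to accuracy $\varepsilon$ through at most $C_1\varepsilon^{-C_2}$ decoupled, non-Markovian FBSDEs. We show that $C+\log\log(1/\varepsilon)/\log r$ decoupled *Markovian* FBSDEs suffice, for any fixed integer $r\ge2$. We assume that the coefficients and the solution of the associated PDE are bounded and have enough bounded derivatives, with a known bound. The dimensions and the horizon are arbitrary, the diffusion may degenerate, and the iteration starts from zero. The same count holds after time discretization. If the diffusion matrix is uniformly coercive, it is also attained from a single initial point, after a change of measure whose entropy is bounded independently of $\varepsilon$. All conditional expectations are taken to be exact.

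**Keywords:** Forward-backward SDEs, quasilinear PDEs, Markovian iteration, Newton's method, change of measure, rate of convergence.

**Mathematics Subject Classification.** Primary: 60H35; Secondary: 60H10, 65C30, 35K59.

## 1 Introduction

Coupled forward-backward SDEs (FBSDEs) arise in stochastic control and represent the solutions of quasilinear parabolic systems. Their Markovian form is

$$
\begin{cases}
X_t=x_0+\int_0^t b(s,X_s,Y_s,Z_s)ds+\int_0^t\sigma(s,X_s,Y_s,Z_s)dW_s;\\
Y_t=g(X_T)+\int_t^T f(s,X_s,Y_s,Z_s)ds-\int_t^TZ_sdW_s;
\end{cases}\tag{1.1}
$$

where $X$, $Y$ and the Brownian motion $W$ take values in $\mathbb R^d$, $\mathbb R^m$ and $\mathbb R^\ell$. Until §4.2, $b$ and $\sigma$ do not depend on $z$. Write $D$ for differentiation in $x$ and $\sigma^i$ for the columns of $\sigma$, and put

$$
\mathcal L^y\varphi\triangleq\partial_t\varphi+D\varphi\,b(t,x,y)+\frac12\sum_{i=1}^\ell D^2\varphi\,[\sigma^i(t,x,y),\sigma^i(t,x,y)].
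$$

The PDE associated with (1.1) is

$$
\mathcal L^{u}u+f\big(t,x,u,Du\,\sigma(t,x,u)\big)=0;\qquad u(T,x)=g(x).\tag{1.2}
$$

Given a smooth solution $u$, the four step scheme [16] solves (1.1) by running the forward equation with

$$
Y_t=u(t,X_t),\qquad Z_t=Du(t,X_t)\,\sigma(t,X_t,Y_t).\tag{1.3}
$$

Decoupled FBSDEs are much easier to simulate, because the forward paths can be generated before any backward computation. It is therefore natural to ask how many decoupled equations are needed to solve a coupled one. Cvitanić-Zhang [5] treated $(Y_0,Z)$ as a control and minimized the terminal loss $V=\frac12E\{|Y_T-g(X_T)|^2\}$ by steepest descent. Their Theorems 2.5 and 3.5 give $V\le\varepsilon^2$ after $N\le C_1\varepsilon^{-C_2}$ steps. They assume that $d=m=\ell=1$, $b=0$, $f$ is independent of $z$, the coefficients are smooth and bounded, and $\sigma$ is nondegenerate. Their decoupled equations are non-Markovian, and they left open both a Markovian modification and the extension to higher dimensions.

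Bender-Zhang [4] then introduced a Markovian iteration, which converges geometrically under weak coupling or monotonicity conditions. Huang-Oosterlee [11] allowed $Z$ in the drift, for additive noise and under contraction conditions. For FBSDEs from games, with $\sigma=\sigma(t,x)$, Andersson-Andersson-Ljung [2] proved that fictitious play converges geometrically, and super-exponentially in a special class. The loss $V$ also underlies the deep BSDE method [7]. For that method, Han-Long [10] and Bender-Flierl [3] bound the error by the loss, which does not say how fast the loss can be reduced.

Newton's method has been studied for SDEs [14], [1] and for decoupled FBSDEs [19]. On the PDE side, Gomes et al. [9] prove, among other results, its local quadratic convergence for scalar uniformly parabolic equations.

We fix an integer $r\ge2$ and work under the following condition. Here $C_b^k$ denotes the functions whose derivatives of orders $0,\dots,k$, in all variables, are bounded and continuous.

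**Assumption 1.1** *The coefficients $b,\sigma,f,g$ belong to $C_b^r$, and (1.2) has a solution $u\in C_b^{r+2}$.*

If the coefficients are in $C_b^\infty$, $\ell=d$, and $\sigma$ is uniformly nondegenerate, then Assumption 1.1 holds for every $r$ and $T$, by [15], [16] and Schauder estimates. So the setting of [5] is included. Nondegeneracy is not used in §2 or §3.

Our main result, Theorem 2.5, is that an explicit iteration of decoupled Markovian FBSDEs, started from zero, achieves $V\le\varepsilon^2$ after

$$
N\le C_1+\frac{\log\log(1/\varepsilon)}{\log r}\tag{1.4}
$$

steps. No smallness or monotonicity condition is imposed, and the size of the decoupled equations does not depend on $\varepsilon$. For $r=2$ in the setting of [5], a step consists of one scalar SDE and two scalar BSDEs. We know of no earlier global result with a doubly exponential rate for coupled FBSDEs in this generality.

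The idea is as follows. Run the forward equation with an incorrect guess $\eta$ for $Y$. Along the resulting path, $u,Du,D^2u,\dots$ satisfy a hierarchy of BSDEs. Level $j$ involves levels $j+1$ and $j+2$ only through factors of size $|\eta-u|$ and $|\eta-u|^2$. We keep $r$ levels and give level $j$ the weight $\rho^j$, where $\rho$ bounds $|\eta-u|$. A single energy estimate then shows that the lowest level has error $O(\rho^r)$.

Several ingredients come from earlier work. The control problem and the comparison with $u$ along an incorrect path are from [5] and [16]. Feeding back the previous field is the device of [4], which corresponds to $r=1$. The BSDE for $Du$ goes back to [18] and is related to the characteristic BSDE of [17]. Propagating a Taylor expansion backward along a nominal path is the principle of differential dynamic programming [12]. In §4.1 we adapt coupling by change of measure, as in [20].

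Throughout, $(X,Y,Z)$ is the solution given by (1.3). Constants $C$ may change from line to line. They depend only on $r$, $T$, the dimensions, the bounds in our assumptions, and the truncation level $R$ chosen in §2.2. We use the following standard result; see [18] and [8, §4].

**Theorem 1.2** *Consider a decoupled FBSDE whose coefficients are deterministic, bounded, continuous, and Lipschitz in the space variables uniformly in time. For each starting point $(t,x)$ it has a unique square integrable solution. The function $v(t,x)\triangleq Y_t^{t,x}$ is deterministic, bounded, continuous, and Lipschitz in $x$ uniformly in $t$. Moreover, $Y^{t,x}_s=v(s,X_s^{t,x})$.*

Section 2 constructs the iteration and proves (1.4), and §3 does the same in discrete time. Section 4 gives a version that uses only the initial point $(0,x_0)$, and then allows $b$ and $\sigma$ to depend on $Z$.

## 2 The Method of Order $r$

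Let $\mathbf F=\{\mathcal F_t\}$ be the augmented filtration of $W$ on $(\Omega,\mathcal F,\mathbb P)$, and write $E_t$ for $E\{\cdot|\mathcal F_t\}$.

### 2.1 The Control Problem

For $y\in\mathbb R^m$ and a square integrable progressive process $z$, let $(X^{y,z},Y^{y,z})$ solve the forward system

$$
X^{y,z}_t=x_0+\int_0^tb\,ds+\int_0^t\sigma\,dW_s;\qquad
Y^{y,z}_t=y-\int_0^tf\,ds+\int_0^tz_sdW_s;\tag{2.1}
$$

where the coefficients are evaluated at $(s,X_s^{y,z},Y_s^{y,z},z_s)$. The loss and the error of this control are

$$
\begin{aligned}
V(y,z)&\triangleq\tfrac12E\big\{|Y_T^{y,z}-g(X_T^{y,z})|^2\big\};\\
I(y,z)&\triangleq E\Big\{\sup_{t\le T}\big[|X_t-X_t^{y,z}|^2+|Y_t-Y_t^{y,z}|^2\big]+\int_0^T|Z_t-z_t|^2dt\Big\}.
\end{aligned}
$$

**Lemma 2.1** *For every control,*

$$
V(y,z)+I(y,z)\le C\Big[|y-Y_0|^2+E\int_0^T|z_t-Z_t|^2dt\Big].
$$

*Proof.* The pair $(X,Y)$ solves (2.1) with the control $(Y_0,Z)$, so the stability estimate for Lipschitz SDEs bounds $I$. Since $Y_T=g(X_T)$ and $g$ is Lipschitz, $V\le CI$. ■

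### 2.2 The Backward System

Put $u_j\triangleq D^ju$. It takes values in $\mathbb T_j\triangleq\mathbb R^m\otimes(\mathbb R^d)^{\otimes j}$, which carries the Euclidean norm. For $p\in\mathbb T_{j+1}$ and $\xi\in\mathbb R^d$, let $p\xi\in\mathbb T_j$ be the contraction in the last index. For $q=(q^1,\dots,q^\ell)\in\mathbb T_{j+1}^\ell$ and a $d\times\ell$ matrix $\sigma$, write

$$
p\sigma\triangleq(p\sigma^i)_{i\le\ell};\qquad q\xi\triangleq(q^i\xi)_{i\le\ell};\qquad q\cdot\sigma\triangleq\sum_iq^i\sigma^i.
$$

Differentiating (1.2) gives, for $0\le j<r$,

$$
\mathcal L^uu_j+f_j\big(t,x,u_0,\dots,u_j,u_{j+1}\sigma(t,x,u)\big)=0.\tag{2.2}
$$

Here $f_0\triangleq f$, and the chain rule gives the recursion

$$
\begin{aligned}
f_{j+1}(t,x,p_0,\dots,p_{j+1},q)\,\xi\triangleq{}&\partial_xf_j\,\xi+\sum_{i\le j}\partial_{p_i}f_j\,(p_{i+1}\xi)+\partial_qf_j\,(q\xi+p_{j+1}S_\xi)\\
&+p_{j+1}B_\xi+q\cdot S_\xi.
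\end{aligned}
$$

In this formula $B_\xi\triangleq b_x\xi+b_y(p_1\xi)$ and $S_\xi\triangleq\sigma_x\xi+\sigma_y(p_1\xi)$ are evaluated at $(t,x,p_0)$. The derivatives of $f_j$ are evaluated at $(t,x,p_0,\dots,p_j,p_{j+1}\sigma(t,x,p_0))$. Thus the $f_j$ are computed from the coefficients alone. For $j<r$, they and their first derivatives are bounded when $(p,q)$ is bounded.

Choose $R$ such that

$$
|u_j(t,x)|\le R,\qquad|u_{j+1}(t,x)\sigma(t,x,y)|\le R,\qquad\text{for all }j<r\text{ and all }(t,x,y).
$$

This bound is the only information on $u$ that the iterations of §2 and §3 require. Let $\pi$ denote the projection onto the centered ball of radius $R$, in any Euclidean space.

Let $\eta\in\mathbb R^m$, $p=(p_j)_{j<r}$ and $q=(q_j)_{j<r}$, with $p_j\in\mathbb T_j$ and $q_j\in\mathbb T_j^\ell$. Denote

$$
\delta b\triangleq b(t,x,p_0)-b(t,x,\eta);\qquad\delta\sigma\triangleq\sigma(t,x,p_0)-\sigma(t,x,\eta);
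$$

and consider, for $j<r$, the expression

$$
f_j(t,x,p_0,\dots,p_j,\,q_j+p_{j+1}\delta\sigma)+p_{j+1}\delta b+q_{j+1}\cdot\delta\sigma+\tfrac12(p_{j+2}\delta\sigma)\cdot\delta\sigma.\tag{2.3}
$$

Define $G_j(t,x,\eta,p,q)$ to be (2.3) with $p_r=p_{r+1}=0$, $q_r=0$, and every other $p_i,q_i$ replaced by $\pi p_i,\pi q_i$. Then $G\triangleq(G_j)_{j<r}$ is bounded and globally Lipschitz. For example, if $r=2$ in the setting of [5], then before truncation

$$
G_0=f(t,x,p_0)+q_1[\sigma(t,x,p_0)-\sigma(t,x,\eta)];\qquad G_1=f_x+f_yp_1+q_1(\sigma_x+\sigma_yp_1).
$$

Finally, put

$$
U\triangleq(u_j)_{j<r};\qquad\Sigma^\eta\triangleq\big(u_{j+1}\sigma(t,x,\eta)\big)_{j<r};\qquad|p|_\rho^2\triangleq\sum_{j<r}\rho^{2j}|p_j|^2;
$$

and define $|q|_\rho$ in the same way.

**Lemma 2.2** *Let $e\triangleq1\wedge|\eta-u(t,x)|$, and let $\rho\in(0,1]$ satisfy $e\le\rho$. There is a constant $K$, independent of $\rho$, such that*

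$$
|\mathcal L^\eta U+G(t,x,\eta,p,q)|_\rho\le K\big[|p-U|_\rho+|q-\Sigma^\eta|_\rho+\rho^{r-1}e\big].\tag{2.4}
$$

*Proof. Step 1.* Call $p_i=u_i$ and $q_i=u_{i+1}\sigma(t,x,\eta)$ the exact values. We use this term also for $p_r,p_{r+1},q_r$. At the exact values,

$$
\mathcal L^uu_j-\mathcal L^\eta u_j=p_{j+1}\delta b+q_{j+1}\cdot\delta\sigma+\tfrac12(p_{j+2}\delta\sigma)\cdot\delta\sigma;
\qquad u_{j+1}\sigma(t,x,u)=q_j+p_{j+1}\delta\sigma.
$$

By (2.2), the expression (2.3) then equals $-\mathcal L^\eta u_j$.

*Step 2.* For general $(p,q)$, put $d_i\triangleq|p_i-u_i|+|q_i-\Sigma_i^\eta|$ for $i<r$, and $d_r=d_{r+1}\triangleq1$. We move the arguments of $G_j$ to their exact values in two stages.

First replace $\pi p_0,\dots,\pi p_j$ and $\pi q_j$. This changes (2.3) by at most $C\sum_{i\le j}d_i$, because all arguments are bounded and $\pi$ is a contraction fixing the exact values. After this stage $|\delta b|+|\delta\sigma|\le Ce$. Replacing the arguments with indices $j+1$ and $j+2$ therefore costs at most $C[e\,d_{j+1}+e^2d_{j+2}]$. By Step 1,

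$$
|\mathcal L^\eta u_j+G_j|\le C\Big[\sum_{i\le j}d_i+e\,d_{j+1}+e^2d_{j+2}\Big].
$$

*Step 3.* Multiply by $\rho^j$ and use $e\le\rho\le1$. Each term containing $d_i$ with $i<r$ is at most $C\rho^id_i$. The remaining terms are $C\rho^{r-1}(e+e^2)$ for $j=r-1$ and $C\rho^{r-2}e^2$ for $j=r-2$. Both are at most $C\rho^{r-1}e$. Summing over $j$ gives (2.4). ■

Given a starting point $(t_0,x)$ and a progressive process $\eta$, consider the decoupled FBSDE

$$
\begin{cases}
X_t^\eta=x+\int_{t_0}^tb(s,X_s^\eta,\eta_s)ds+\int_{t_0}^t\sigma(s,X_s^\eta,\eta_s)dW_s;\\
P_t=\big(D^jg(X_T^\eta)\big)_{j<r}+\int_t^TG(s,X_s^\eta,\eta_s,P_s,Q_s)ds-\int_t^TQ_sdW_s.
\end{cases}\tag{2.5}
$$

It has a unique solution, and $|P|\le C$. We write $P^{(j)},Q^{(j)}$ for the components at level $j$, and set

$$
e_t\triangleq1\wedge|\eta_t-u(t,X_t^\eta)|.
$$

**Lemma 2.3** *Let $\rho\in(0,1]$, and assume that $e\le\rho$ on $[t_0,T]$ almost surely. Then*

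$$
|P_t-U(t,X_t^\eta)|_\rho^2+E_t\int_t^T|Q_s-\Sigma^{\eta_s}(s,X_s^\eta)|_\rho^2ds\le C\rho^{2r-2}E_t\int_t^Te_s^2ds.\tag{2.6}
$$

*If $(t_0,x)=(0,x_0)$, the control $(y,z)\triangleq(P_0^{(0)},Q^{(0)})$ satisfies*

$$
V(y,z)+I(y,z)\le C\rho^2.\tag{2.7}
$$

The choice $\rho=1$ is always admissible, and this is what makes the method global.

*Proof. Step 1.* Let $\Delta P,\Delta Q$ be the two differences in (2.6). By Itô's formula,

$$
d(\Delta P_t)=-[\mathcal L^{\eta_t}U+G]dt+\Delta Q_tdW_t;\qquad\Delta P_T=0.
$$

With $\beta\triangleq2K+3K^2$, Lemma 2.2 and Young's inequality give

$$
2|\Delta P|_\rho|\mathcal L^\eta U+G|_\rho\le\beta|\Delta P|_\rho^2+\tfrac12|\Delta Q|_\rho^2+\rho^{2r-2}e^2.
$$

Apply Itô's formula to $\exp(\beta t)|\Delta P_t|_\rho^2$. The stochastic integral is a martingale because $\Delta P$ is bounded. Taking $E_t$ yields (2.6).

*Step 2.* The process $X$ solves the SDE with the Lipschitz coefficients $b(t,x,u(t,x))$ and $\sigma(t,x,u(t,x))$. The process $X^\eta$ solves the same SDE with coefficients perturbed by at most $C\rho$. Hence $E\{\sup_t|X_t^\eta-X_t|^2\}\le C\rho^2$. By (1.3),

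$$
|\Sigma_0^{\eta_t}(t,X_t^\eta)-Z_t|\le C[\rho+|X_t^\eta-X_t|].
$$

Together with (2.6) at $t=0$, this gives $|y-Y_0|^2+E\int_0^T|z_t-Z_t|^2dt\le C\rho^2$. Lemma 2.1 now implies (2.7). ■

### 2.3 Iterative Modifications

Set $v^0\triangleq0$. Given $v^k$, solve (2.5) with the feedback $\eta_s=v^k(s,X_s^\eta)$. Denote the solution starting from $(t,x)$ by $(X^{k,t,x},P^{k,t,x},Q^{k,t,x})$, and define

$$
v^{k+1}(t,x)\triangleq(P_t^{k,t,x})^{(0)};\qquad y^k\triangleq v^{k+1}(0,x_0);\qquad z^k\triangleq(Q^{k,0,x_0})^{(0)}.\tag{2.8}
$$

Each step is one decoupled Markovian FBSDE. By Theorem 1.2 and induction, every $v^k$ is bounded, continuous and Lipschitz in $x$, so the iteration is well defined. Our estimates do not involve the Lipschitz constants of the $v^k$.

The parameter $h$ in the next lemma is needed only in later sections.

**Lemma 2.4** *Let $M\ge1$ and $h\ge0$, and let $a_k:[0,T]\to[0,1]$ be nonincreasing functions.*

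*(i) If $a_{i+1}(t)^2\le M^2\big[\int_t^Ta_i(s)^2ds+h\big]$ for all $t$ and all $i<k$, then*

$$
a_k(0)^2\le\frac{(M^2T)^k}{k!}+M^2\exp(M^2T)\,h.
$$

*(ii) Assume that the hypothesis of (i) holds for all $k$, and that $a_{k+1}(0)\le M[a_k(0)^r+\sqrt h]$ for all $k$. There exist $k_0$ and $h_0>0$, depending only on $M$ and $T$, such that*

$$
a_k(0)\le\max\big\{2^{-r^{k-k_0}},\,2M\sqrt h\big\}\qquad\text{for }k\ge k_0,\ h\le h_0.
$$

*Proof.* Induction gives $a_k(t)^2\le(M^2(T-t))^k/k!+M^2\exp(M^2(T-t))h$, which proves (i).

For (ii), put $\alpha_k\triangleq2Ma_k(0)$. By (i), we can choose $k_0$ and $h_0$ so that $\alpha_{k_0}\le\frac12$ and $4M^2\sqrt h\le\frac12$ whenever $h\le h_0$. Since $r\ge2$,

$$
\alpha_{k+1}\le\tfrac12\alpha_k^r+2M^2\sqrt h\le\max\{\alpha_k^r,\,4M^2\sqrt h\}.
$$

By induction, $\alpha_k\le\max\{2^{-r^{k-k_0}},4M^2\sqrt h\}$ for $k\ge k_0$. ■

**Theorem 2.5** *Let Assumption 1.1 hold. There exist $k_0$ and $C$ such that, for all $k\ge k_0$,*

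$$
\sup_{t,x}|v^k(t,x)-u(t,x)|\le2^{-r^{k-k_0}};\qquad V(y^k,z^k)+I(y^k,z^k)\le C\,4^{-r^{k-k_0}}.
$$

*Consequently there is a constant $C_1$ such that, for every $\varepsilon\in(0,\frac13]$,*

$$
V(y^N,z^N)+I(y^N,z^N)\le\varepsilon^2\quad\text{for some}\quad N\le C_1+\frac{\log\log(1/\varepsilon)}{\log r}.
$$

*Proof.* Denote

$$
a_k(t)\triangleq1\wedge\sup_{s\ge t,\;x}|v^k(s,x)-u(s,x)|.
$$

Apply (2.6) at every starting point, noting that level $0$ has weight one in $|\cdot|_\rho$. The choice $\rho=1$ gives

$$
a_{k+1}(t)^2\le C\int_t^Ta_k(s)^2ds.
$$

The choice $\rho=a_k(0)$ gives $a_{k+1}(0)\le Ca_k(0)^r$. If $a_k(0)=0$, this follows instead from the preceding inequality.

Lemma 2.4 with $h=0$ now shows that $a_k(0)\le2^{-r^{k-k_0}}<1$, which is the first estimate. The second follows from (2.7). Finally, $C4^{-r^{N-k_0}}\le\varepsilon^2$ as soon as $r^{N-k_0}\ge C'\log(1/\varepsilon)$, for a suitable constant $C'$. ■

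**Remark 2.6** (i) If Assumption 1.1 holds for every $r$, then letting $r$ increase slowly enough as $\varepsilon\to0$ gives $N=o(\log\log(1/\varepsilon))$. The backward system then grows with $r$.

(ii) For fixed $r$, the decoupled FBSDEs can be made Lipschitz uniformly in $k$. Before using $v^k$ as a feedback, replace each component $w$ of $v^k$ by $\inf_{x'}[w(t,x')+R|x-x'|]$. This operation fixes the components of $u$ and is nonexpansive in the supremum norm. It multiplies $a_k$ by at most $\sqrt m$, so only the constants in the proof change.

## 3 Time Discretization

Let $h\triangleq T/n$, $t_i\triangleq ih$, $\Delta W_{i+1}\triangleq W_{t_{i+1}}-W_{t_i}$ and $E_i\triangleq E_{t_i}$. We assume $h\le1$.

### 3.1 Discretization of the Forward Equations

Let $z$ be a control equal to an $\mathcal F_{t_i}$-measurable variable $z_i$ on each $[t_i,t_{i+1})$. Define $V_n(y,z)$ and $I_n(y,z)$ as in §2.1, with (2.1) replaced by its Euler scheme and the supremum taken over the grid.

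**Lemma 3.1** *For every such control,*

$$
V_n(y,z)+I_n(y,z)\le C\Big[|y-Y_0|^2+E\int_0^T|z_t-Z_t|^2dt+h\Big].
$$

*Proof.* Let $\Delta_i$ be the difference between $(X_{t_i},Y_{t_i})$ and the Euler scheme. On $[t_i,t_{i+1})$, the integrands of the two systems differ by at most

$$
C\big[|\Delta_i|+h+|X_t-X_{t_i}|+|Y_t-Y_{t_i}|+|Z_t-z_t|\big].
$$

Since $b,\sigma,f,Z$ are bounded, the increments of $X$ and $Y$ here have second moments at most $Ch$. The inequalities of Doob and Gronwall give the bound on $I_n$, and $V_n\le CI_n$. ■

For an adapted sequence $(\eta_i)$ and any starting grid time and state, we replace the first line of (2.5) by

$$
X_{i+1}^\eta\triangleq X_i^\eta+b(t_i,X_i^\eta,\eta_i)h+\sigma(t_i,X_i^\eta,\eta_i)\Delta W_{i+1}.\tag{3.1}
$$

### 3.2 Discretization of the Backward System

We use the explicit scheme

$$
\begin{cases}
P_n\triangleq\big(D^jg(X_n^\eta)\big)_{j<r};\\
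Q_i\triangleq h^{-1}E_i\{P_{i+1}\otimes\Delta W_{i+1}\};\\
P_i\triangleq E_i\{P_{i+1}\}+hG\big(t_i,X_i^\eta,\eta_i,E_i\{P_{i+1}\},Q_i\big).
\end{cases}\tag{3.2}
$$

Denote $\bar U_i\triangleq U(t_i,X_i^\eta)$, $\bar\Sigma_i\triangleq\Sigma^{\eta_i}(t_i,X_i^\eta)$ and $e_i\triangleq1\wedge|\eta_i-u(t_i,X_i^\eta)|$.

**Lemma 3.2** *There is $n_0$ such that, if $n\ge n_0$, $\rho\in(0,1]$ and $e_i\le\rho$ for all $i<n$, then*

$$
|P_i-\bar U_i|_\rho^2+E_i\sum_{l=i}^{n-1}h|Q_l-\bar\Sigma_l|_\rho^2\le C\Big[\rho^{2r-2}E_i\sum_{l=i}^{n-1}he_l^2+h\Big].\tag{3.3}
$$

*If the scheme starts from $(0,x_0)$, the control $(y,z)\triangleq(P_0^{(0)},Q^{(0)})$ satisfies*

$$
V_n(y,z)+I_n(y,z)\le C[\rho^2+h].\tag{3.4}
$$

*Proof. Step 1.* Apply Itô's formula to $U$ along the continuous interpolation of (3.1). Since $U\in C_b^3$ and $b,\sigma$ are bounded,

$$
\begin{aligned}
\big|E_i\{\bar U_{i+1}\}-\bar U_i-h\mathcal L^{\eta_i}U(t_i,X_i^\eta)\big|&\le Ch^{3/2};\\
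\big|h^{-1}E_i\{\bar U_{i+1}\otimes\Delta W_{i+1}\}-\bar\Sigma_i\big|&\le Ch^{1/2}.
\end{aligned}
$$

The same bounds hold in the smaller norm $|\cdot|_\rho$. Put

$$
\Delta_i\triangleq P_i-\bar U_i;\qquad\bar\Delta_i\triangleq E_i\{\Delta_{i+1}\};\qquad\Gamma_i\triangleq h^{-1}E_i\{\Delta_{i+1}\otimes\Delta W_{i+1}\}.
$$

Then $|E_i\{P_{i+1}\}-\bar U_i-\bar\Delta_i|\le Ch$ and $|Q_i-\bar\Sigma_i-\Gamma_i|\le C\sqrt h$. By (3.2) and Lemma 2.2, there is a constant $K'$ such that

$$
|\Delta_i-\bar\Delta_i|_\rho\le K'h\big[|\bar\Delta_i|_\rho+|\Gamma_i|_\rho+s_i\big],\qquad s_i\triangleq\rho^{r-1}e_i+\sqrt h.
$$

*Step 2.* Let $\beta\triangleq12K'^2$, and take $n_0$ so large that $h\le1/\beta$. By Young's inequality,

$$
\begin{aligned}
|\Delta_i|_\rho^2&\le(1+\beta h)|\bar\Delta_i|_\rho^2+\Big(1+\frac1{\beta h}\Big)|\Delta_i-\bar\Delta_i|_\rho^2\\
&\le(1+\beta h)|\bar\Delta_i|_\rho^2+\frac h2\big[|\bar\Delta_i|_\rho^2+|\Gamma_i|_\rho^2+s_i^2\big].
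\end{aligned}
$$

Bessel's inequality gives $|\bar\Delta_i|_\rho^2+h|\Gamma_i|_\rho^2\le E_i\{|\Delta_{i+1}|_\rho^2\}$. Therefore

$$
|\Delta_i|_\rho^2+\frac h2|\Gamma_i|_\rho^2\le(1+Ch)E_i\{|\Delta_{i+1}|_\rho^2\}+hs_i^2.
$$

Since $\Delta_n=0$, iteration proves (3.3).

*Step 3.* Equation (3.1) is the Euler scheme for the Lipschitz SDE solved by $X$, with coefficients perturbed by at most $C\rho$. Hence $E\{|X_i^\eta-X_t|^2\}\le C[\rho^2+h]$ for $t\in[t_i,t_{i+1}]$. By (1.3), $Z_t$ is a Lipschitz function of $(t,X_t)$, so $E\{|\bar\Sigma_i^{(0)}-Z_t|^2\}$ obeys the same bound. Now (3.4) follows from (3.3) and Lemma 3.1. ■

### 3.3 Iterative Modifications

Set $v_i^{n,0}\triangleq0$. Given $v^{n,k}$, run (3.1) and (3.2) with $\eta_i=v_i^{n,k}(X_i^\eta)$. Let $v_i^{n,k+1}(x)$ be the value of $P_i^{(0)}$ for the scheme started from $(t_i,x)$. These functions are bounded and Borel. The process $X^\eta$ is a Markov chain, so every conditional expectation in (3.2) is a function of the current state alone. Let $(y^{n,k},z^{n,k})$ be the control $(P_0^{(0)},Q^{(0)})$ produced at step $k$ from $(0,x_0)$.

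**Theorem 3.3** *Let Assumption 1.1 hold. There exist $k_0,n_0,C$ such that, for all $k\ge k_0$ and $n\ge n_0$,*

$$
V_n(y^{n,k},z^{n,k})+I_n(y^{n,k},z^{n,k})\le C\Big[4^{-r^{k-k_0}}+\frac1n\Big].
$$

*In particular, there exist $C_1,C_2$ such that, for $\varepsilon\in(0,\frac13]$ and $n\ge C_2\varepsilon^{-2}$, the left side is at most $\varepsilon^2$ at some step $N$ satisfying (1.4).*

*Proof.* Put $a_k(T)\triangleq0$ and, for $t\in[t_i,t_{i+1})$,

$$
a_k(t)\triangleq1\wedge\max_{i\le l<n}\sup_x|v_l^{n,k}(x)-u(t_l,x)|.
$$

For such $t$ we have $\sum_{l=i}^{n-1}ha_k(t_l)^2\le\int_t^Ta_k(s)^2ds+h$. So (3.3) with $\rho=1$ gives the hypothesis of Lemma 2.4(i). With $\rho=a_k(0)$, or $\rho\downarrow0$ if this number vanishes, it gives the additional hypothesis of Lemma 2.4(ii). Thus $a_k(0)\le2^{-r^{k-k_0}}+C\sqrt h$ for $k\ge k_0$ and $n$ large. The conclusion follows from (3.4). ■

The whole computation thus requires $O(\varepsilon^{-2}\log\log(1/\varepsilon))$ conditional expectations, each a function on $\mathbb R^d$. A grid method such as [6] needs only one backward pass, but it determines the forward dynamics during that pass. Here they are known before each pass, as regression on simulated paths requires. We do not estimate the error of such a regression.

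## 4 Further Modifications

### 4.1 A Single Initial Point

The iteration (2.8) uses each backward solution as a function of $(t,x)$, whereas [5] uses only processes started from $(0,x_0)$. We now obtain (1.4) under the same restriction, at the price of changing the probability measure. In this subsection we assume that $\ell=d$ and that, for some $c_0>0$,

$$
\langle\xi,\sigma(t,x,y)\xi\rangle\ge c_0|\xi|^2\qquad\text{for all }t,x,y,\xi.\tag{4.1}
$$

In dimension one this is uniform nondegeneracy, up to the sign of $W$.

The backward system gives an accurate Taylor polynomial of $u$ near the current path. We add a drift that keeps the next path in this neighborhood, and absorb the drift into the Brownian motion.

Start from $\mathbb P^0\triangleq\mathbb P$, $W^0\triangleq W$ and $\eta^0\triangleq0$. Suppose that at step $k$ we have a measure $\mathbb P^k\sim\mathbb P$, an $(\mathbf F,\mathbb P^k)$-Brownian motion $W^k$ which differs from $W$ by a drift, and a continuous adapted process $\eta^k$. Martingale representation is preserved by a Girsanov transformation [13, Theorem III.5.24]. So (2.5), started from $(0,x_0)$ with data $(\eta^k,W^k)$, has a solution $(X^k,P^k,Q^k)$ under $\mathbb P^k$. Lemma 2.3 holds for it with unchanged constants. Denote

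$$
\Pi_t^k(\xi)\triangleq\sum_{j<r}\frac1{j!}(P_t^k)^{(j)}\xi^{\otimes j};\qquad
a_k(t)\triangleq1\wedge\operatorname*{ess\,sup}_{\omega}\,\sup_{s\ge t}|\eta_s^k-u(s,X_s^k)|.
$$

Choose $0<\delta_k\le\rho_k\le1$ with $a_k(0)\le\rho_k$. Let $\psi_k(\xi)\triangleq-\log(1-|\xi|^2/\delta_k^2)$ for $|\xi|<\delta_k$. For a constant $A$, the next forward equation is

$$
\begin{cases}
dX_t^{k+1}=b(t,X_t^{k+1},\eta_t^{k+1})dt+\sigma(t,X_t^{k+1},\eta_t^{k+1})dW_t^{k+1},\quad X_0^{k+1}=x_0;\\
\eta_t^{k+1}\triangleq\Pi_t^k(X_t^{k+1}-X_t^k);\\
dW_t^{k+1}\triangleq dW_t^k+\theta_t^kdt,\qquad\theta_t^k\triangleq-A\rho_k^2\,\nabla\psi_k(X_t^{k+1}-X_t^k).
\end{cases}\tag{4.2}
$$

Let $\Lambda^k$ be the stochastic exponential of $-\int\langle\theta^k,dW^k\rangle$, and set $d\mathbb P^{k+1}\triangleq\Lambda_T^k\,d\mathbb P^k$.

**Lemma 4.1** *There exist $A$ and $M\ge1$, independent of $k,\rho_k,\delta_k$, with the following properties. Equation (4.2) has a unique solution on $[0,T]$ with $|X^{k+1}-X^k|<\delta_k$. The measure $\mathbb P^{k+1}$ is a probability equivalent to $\mathbb P^k$, under which $W^{k+1}$ is a Brownian motion. Moreover,*

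$$
a_{k+1}(t)^2\le M^2\Big[\rho_k^{2r-2}\int_t^Ta_k(s)^2ds+\delta_k^{2r}\Big].\tag{4.3}
$$

*Proof.* We omit the index $k$ from $\rho,\delta,\psi,\theta,\Lambda$.

*Step 1.* By Taylor's formula, (2.6) and path continuity, almost surely for all $t$ and all $|\xi|\le\delta$,

$$
\begin{aligned}
|\Pi_t^k(\xi)-u(t,X_t^k+\xi)|^2&\le C\big[|P_t^k-U(t,X_t^k)|_\rho^2+\delta^{2r}\big]\\
&\le M^2\Big[\rho^{2r-2}\int_t^Ta_k(s)^2ds+\delta^{2r}\Big].
\end{aligned}\tag{4.4}
$$

This gives (4.3) once the solution is constructed.

Put $\Delta\triangleq X^{k+1}-X^k$. Viewed as an SDE for $\Delta$ driven by $W^k$, (4.2) has coefficients that are bounded and Lipschitz on compact subsets of $\{|\xi|<\delta\}$, uniformly in $(t,\omega)$. For each integer $L\ge1$, it therefore has a unique solution up to $\tau_L\wedge T$, where $\tau_L\triangleq\inf\{t\le T:\psi(\Delta_t)\ge L\}$ and $\inf\emptyset=\infty$.

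Write $b^{[k]},\sigma^{[k]}$ for the coefficients along $(X^k,\eta^k)$, and set $\mu\triangleq b^{[k+1]}-b^{[k]}$ and $\gamma\triangleq\sigma^{[k+1]}-\sigma^{[k]}$. From (4.4), $|\Delta|<\rho$ and $a_k(0)\le\rho$, we get

$$
|\mu|+|\gamma|\le C\rho,\tag{4.5}
$$

where $C$ does not depend on $A$.

*Step 2.* The equation for $\Delta$ has the two forms

$$
d\Delta=[\mu+\sigma^{[k+1]}\theta]dt+\gamma\,dW^k=[\mu+\sigma^{[k]}\theta]dt+\gamma\,dW^{k+1}.
$$

Direct computation gives $\nabla\psi=2\xi/(\delta^2-|\xi|^2)$ and, in operator norm,

$$
\|\nabla^2\psi\|\le\frac2{\delta^2-|\xi|^2}+|\nabla\psi|^2\le2\big[\delta^{-2}+|\nabla\psi|^2\big].
$$

By (4.1) and (4.5), the drift of $\psi(\Delta)$ is, in either form, at most

$$
C\rho|\nabla\psi|+C\rho^2\big[\delta^{-2}+|\nabla\psi|^2\big]-c_0A\rho^2|\nabla\psi|^2.
$$

Choose $A$ large and recall that $\delta\le\rho$. Then, for both $B=W^k$ and $B=W^{k+1}$,

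$$
d\psi(\Delta)\le\big[C\rho^2\delta^{-2}-\rho^2|\nabla\psi(\Delta)|^2\big]dt+\langle\nabla\psi(\Delta),\gamma\,dB\rangle.\tag{4.6}
$$

*Step 3.* Take $B=W^k$ in (4.6), stop at $\tau_L\wedge T$, and take expectations. Since $\psi\ge0$ and $\psi(0)=0$,

$$
\mathbb P^k(\tau_L\le T)\le\frac{C\rho^2}{\delta^2L}.
$$

Hence the solution exists on $[0,T]$, $\theta$ has continuous paths, and $\Lambda_T>0$.

Since $\theta$ is bounded up to $\tau_L$, the formula $d\mathbb P_L\triangleq\Lambda_{\tau_L\wedge T}\,d\mathbb P^k$ defines a probability. Under it, $W^{k+1}$ is a Brownian motion up to $\tau_L\wedge T$. Using (4.6) with $B=W^{k+1}$, we obtain the same bound for $\mathbb P_L(\tau_L\le T)$. Thus

$$
E^{\mathbb P^k}\{\Lambda_T\}\ge E^{\mathbb P^k}\{\Lambda_T1_{\{\tau_L>T\}}\}=\mathbb P_L(\tau_L>T)\longrightarrow1.
$$

So $\Lambda$ is a martingale, and Girsanov's theorem completes the proof. ■

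Let $V^k$ and $I^k$ be the quantities of §2.1 on $(\Omega,\mathbf F,\mathbb P^k)$, with both (1.1) and (2.1) driven by $W^k$.

**Theorem 4.2** *Let Assumption 1.1 and (4.1) hold. There exist deterministic sequences $\rho_k,\delta_k$ and constants $k_0,C$ such that, for every $N\ge k_0$,*

$$
\sup_{t\le T}|\eta_t^N-u(t,X_t^N)|\le2^{-r^{N-k_0}}\quad\text{a.s.}
$$

*The control $(y,z)\triangleq((P_0^N)^{(0)},(Q^N)^{(0)})$ satisfies $V^N(y,z)+I^N(y,z)\le C\,4^{-r^{N-k_0}}$. Moreover,*

$$
\sup_NE^{\mathbb P^N}\Big\{\log\frac{d\mathbb P^N}{d\mathbb P}\Big\}\le C.
$$

*Proof. Step 1.* Put $M_1\triangleq M\sqrt{T+1}$. For $k<k_0$, take $\rho_k\triangleq1$ and $\delta_k\triangleq\delta$. By (4.3) and Lemma 2.4(i) with $h=\delta^{2r}$, we can fix $k_0$ large and $\delta$ small so that $a_{k_0}(0)\le1/(2M_1)$. For $k\ge k_0$, take

$$
\rho_k=\delta_k\triangleq M_1^{-1}\,2^{-r^{k-k_0}}.
$$

If $a_k(0)\le\rho_k$, then (4.3) gives $a_{k+1}(0)\le M_1\rho_k^r\le\rho_{k+1}$. So these choices are admissible, and the first assertion holds. The second follows from (2.7).

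*Step 2.* Fix $N$, and let $\|\cdot\|$ be the norm of $L^2(dt\otimes d\mathbb P^N)$. Put $\Theta^k\triangleq\sum_{k\le j<N}\theta^j$, so that $\Theta^N=0$ and $dW^{k+1}=dW^N-\Theta^{k+1}dt$. Insert this identity into (4.6) with $B=W^{k+1}$. By (4.5), the additional drift is at most

$$
\tfrac12\rho_k^2|\nabla\psi_k|^2+C|\Theta^{k+1}|^2.
$$

Stop at $\tau_L\wedge T$, take expectations under $\mathbb P^N$, and let $L\to\infty$. This gives

$$
\rho_k^2\,\|\nabla\psi_k(X^{k+1}-X^k)\|^2\le C\big[\rho_k^2\delta_k^{-2}+\|\Theta^{k+1}\|^2\big].
$$

By the definition of $\theta^k$, and since $\delta_k\le\rho_k$,

$$
1+\|\Theta^k\|\le1+\|\Theta^{k+1}\|+\|\theta^k\|\le\Big(1+C\frac{\rho_k^2}{\delta_k}\Big)\big(1+\|\Theta^{k+1}\|\big).
$$

The series $\sum_k\rho_k^2/\delta_k$ converges, so $\|\Theta^0\|\le C$ uniformly in $N$. Finally,

$$
\log\frac{d\mathbb P^N}{d\mathbb P}=-\int_0^T\langle\Theta_t^0,dW_t^N\rangle+\frac12\int_0^T|\Theta_t^0|^2dt,
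$$

whose expectation under $\mathbb P^N$ is $\frac12\|\Theta^0\|^2$. ■

Like the scheme of [5], this version is non-Markovian. Its forward drift is singular at the boundary of the neighborhood, and Theorem 3.3 does not cover its discretization.

### 4.2 Coupling through $Z$

We now allow all coefficients in (1.1) to depend on $z$. The reduction is the classical one of adjoining the gradient to the unknowns.

Let $\kappa$ be the Lipschitz constant of $\sigma$ in $z$, and write $\|p\|$ for the operator norm of $p\in\mathbb R^{m\times d}$. If $\kappa\|p\|<1$, the equation $z=p\,\sigma(t,x,y,z)$ has a unique solution $\zeta(t,x,y,p)$. In (1.2), the coefficients are now evaluated at $(t,x,u,w)$, where $w\triangleq\zeta(t,x,u,Du)$. In (1.3), $Z_t=w(t,X_t)$.

**Theorem 4.3** *Assume that $b,\sigma,f,g\in C_b^{r+1}$, and that this PDE has a solution $u\in C_b^{r+3}$ with $\kappa\sup\|Du\|<1$. Then $(u,Du)$ solves a system that satisfies Assumption 1.1 and whose forward coefficients do not depend on $z$.*

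*Apply the preceding iterations to that system, and keep the first $m$ rows of each control. Then the bounds on the loss and the error in Theorems 2.5 and 3.3 hold for (1.1). So do those of Theorem 4.2, if $\ell=d$ and $\sigma$ satisfies (4.1) for all $z$.*

The condition on $\kappa$ is void when $\sigma$ does not depend on $z$.

*Proof. Step 1.* Choose a smooth, compactly supported map $\chi$ which is the identity on the range of $Du$ and satisfies $\kappa\sup\|\chi\|<1$. For $\varphi=b,\sigma,f$, put

$$
\hat\varphi(t,x,y,p)\triangleq\varphi\big(t,x,y,\zeta(t,x,y,\chi(p))\big).
$$

These functions belong to $C_b^{r+1}$ by the implicit function theorem. Let $\hat{\mathcal L}$ be the operator with coefficients $\hat b,\hat\sigma$ evaluated at $(t,x,u,Du)$. Then $\hat{\mathcal L}u+\hat f=0$.

*Step 2.* Write $p=Du$ and $q=D^2u\,\hat\sigma$, and let a dot denote the total derivative in a direction $\xi\in\mathbb R^d$. Differentiating $w=p\,\sigma(t,x,u,w)$ gives

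$$
\dot w=q\xi+p\big[\sigma_x\xi+\sigma_y(p\xi)+\sigma_z\dot w\big].
$$

Since $\kappa\|p\|<1$, this linear equation determines $\dot w$ as a $C^r$ function of $(t,x,u,p,q)$, linear in $\xi$. The same is then true of $\dot\varphi=\varphi_x\xi+\varphi_y(p\xi)+\varphi_z\dot w$, for $\varphi=b,\sigma,f$. Differentiating the PDE yields

$$
\hat{\mathcal L}(Du)+F(t,x,u,p,q)=0,\qquad F\xi\triangleq\dot f+p\,\dot b+q\cdot\dot\sigma.
$$

In $F$, replace $p$ by $\chi(p)$, and cut off $q$ smoothly outside a ball containing the range of $D^2u\,\hat\sigma$. Then $F\in C_b^r$. Hence $(u,Du)\in C_b^{r+2}$ solves (1.2) with coefficients $\hat b,\hat\sigma,(\hat f,F)$ and terminal value $(g,Dg)$.

*Step 3.* For the enlarged system, the solution (1.3) has forward component $X$, and the first $m$ rows of its backward components are $(Y,Z)$. The error bounds for that system therefore control $|y-Y_0|^2+E\int_0^T|z_t-Z_t|^2dt$ for the retained rows. The proofs of Lemmas 2.1 and 3.1 use only that the coefficients are bounded and Lipschitz and that $Z$ is bounded. They apply to (1.1) and give the stated bounds. ■
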